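# The Price of Monotonic Improvement in Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe policy gradient methods usually require each deployed policy to be at least as good as the previous one. It has been argued that this slows learning, and that it is better to ask only that performance stay above that of the initial controller. We determine when this is true. Consider the number of updates needed to reach an $\epsilon$-stationary policy from gradient estimates with error $\xi$. For gradient ascent with freely chosen step sizes, monotonic improvement costs $\widetilde\Theta(\epsilon^{-7/4}+\xi\epsilon^{-3})$ updates, or about $\epsilon^{-2}$ at the customary accuracy $\xi\approx\epsilon$. Staying above the initial controller costs $\widetilde\Theta(\epsilon^{-7/4})$, the optimal rate of unconstrained first-order methods. We also find the tight rate for bounded worsening. Finally, we remove the price of monotonicity by allowing updates along past displacements. For Gaussian policies with learned variance, this gives a monotonically improving algorithm that uses $\widetilde O(\epsilon^{-7/4})$ updates and $\widetilde O(\epsilon^{-3})$ trajectories.

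**Keywords:** Policy Gradient, Safe Learning, Monotonic Improvement, Acceleration

## 1. Introduction

When reinforcement learning runs on a physical system, every policy that the agent evaluates is also put into operation. A standard safeguard is *monotonic improvement*: no update may lower the expected return (Kakade and Langford, 2002). Policy gradient (PG) methods enforce it through their step sizes and batch sizes (Pirotta et al., 2013; Papini et al., 2017, 2022). The resulting steps are short. Reaching gradient norm $\epsilon$ in this way takes order $\epsilon^{-2}$ updates, each with a batch of order $\epsilon^{-2}$ trajectories.

Papini, Battistello and Restelli (2018) proposed a weaker requirement for *fine tuning*: performance must never fall below that of the initial controller. Past gains then form an *exploration budget* that pays for longer steps. Their experiments suggest that this is much faster than monotonic improvement. A comparison between two algorithms, however, cannot show whether the requirement itself causes the slowdown.

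Optimization theory provides the benchmark. If the Hessian is Lipschitz, momentum methods need $\widetilde O(\epsilon^{-7/4})$ exact gradients (Carmon et al., 2017; Li and Lin, 2023), and the exponent is optimal (Zhou, 2026). Step sizes alone can also accelerate. On quadratics this goes back to Young (1953). Lebedev and Finogenov (1971) found a stable ordering of the steps, and Agarwal et al. (2021) bounded its sensitivity to noise by a power of the condition number. Closest to our work, He and Jiang (2026) and Liu et al. (2026) reach the rate $\epsilon^{-7/4}$ on nonconvex functions with clipped step-size schedules, the latter up to a logarithm. The method of Liu et al. is also monotone on convex functions. Acceleration by step sizes with exact gradients is therefore known.

The open question is what survives when gradients are estimated and every evaluated policy must be safe. We answer it with the following rates, all tight up to logarithms. Here $\xi$ is the gradient error.

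| Requirement | Gradient steps only | Arbitrary updates |
|---|---|---|
| Monotonic improvement | $\epsilon^{-7/4}+\xi\epsilon^{-3}$ | $\epsilon^{-7/4}$ |
| Worsening at most $b$ per update | $\epsilon^{-7/4}+\epsilon^{-2}\min\{\xi/\epsilon,\ (\xi^2/b)^{1/4}\}$ | $\epsilon^{-7/4}$ |
| Never below the initial controller | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |

Safe PG traditionally combines monotonic improvement, plain gradient steps and coarse gradient estimates. Any two of these are compatible with the optimal rate, but all three together are not.

Section 2 fixes the setting. Section 3 treats per-update requirements and Section 4 treats fine tuning. Section 5 describes the algorithms, and Section 6 applies them to Gaussian policies. The proofs are in the appendices.

## 2. Preliminaries

A policy with parameter $\boldsymbol\theta$ induces a density $p_{\boldsymbol\theta}$ over trajectories $\tau$ of length $H$. Its performance is the expected return $J(\boldsymbol\theta)=\mathbb E_{\tau\sim p_{\boldsymbol\theta}}[\mathcal R(\tau)]$. We consider all functions $J$, in any dimension, such that

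$$\nabla J\text{ is }L\text{-Lipschitz},\qquad \nabla^2J\text{ is }\rho\text{-Lipschitz},\qquad \sup J-J(\boldsymbol\theta^0)\le\Delta. \tag{1}$$

A *learner* deploys $\boldsymbol\theta^0,\boldsymbol\theta^1,\dots$. At each deployed policy it receives an estimate with

$$\|\widehat\nabla J(\boldsymbol\theta^t)-\nabla J(\boldsymbol\theta^t)\|\le\xi. \tag{2}$$

The errors are otherwise arbitrary. The next policy is a deterministic function of the history and of the known constants. A learner is *plain* if

$$\boldsymbol\theta^{t+1}=\boldsymbol\theta^t+\alpha^t\,\widehat\nabla J(\boldsymbol\theta^t),\qquad \alpha^t\ge0, \tag{3}$$

where $\alpha^t$ may depend on the whole history. The *cost* of a learner is the worst case, over (1) and (2), of the first $t$ with $\|\nabla J(\boldsymbol\theta^t)\|\le\epsilon$.

We fix $L,\rho,\Delta>0$ and take $\epsilon$ sufficiently small in terms of them. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(1/\epsilon)$. Throughout, we assume

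$$0<\xi\le\epsilon/W^2,$$

where $W=\Theta(\log^9(1/\epsilon))$ is defined in Section 5. Let

$$T^\star=\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}.$$

We use the following theorem of Zhou (2026). For sufficiently small $\epsilon$, every deterministic method with access to exact values and gradients needs $\Omega(T^\star)$ queries to reach gradient norm $\epsilon$ on some function satisfying (1). In particular, every learner has cost $\Omega(T^\star)$.

## 3. Safe Updates

We begin with the bounded-worsening requirement of Papini et al. (2018).

**Definition 1** *A learner is $b$-safe if $J(\boldsymbol\theta^{t+1})-J(\boldsymbol\theta^t)\ge-b$ for every $t$, whenever (1) and (2) hold. It is monotone if it is $0$-safe.*

Our first result gives the cost of this requirement for plain learners.

**Theorem 2** *For every $b\in[0,\Delta]$, the smallest cost of a $b$-safe plain learner is*

$$\widetilde\Theta\left(T^\star+\frac{L\Delta}{\epsilon^2\,\Gamma}\right),\qquad\text{where}\qquad \Gamma=\frac\epsilon\xi+\left(\frac{Lb}{\xi^2}\right)^{1/4}.$$

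*In particular, the smallest cost of a monotone plain learner is $\widetilde\Theta(T^\star+L\Delta\xi/\epsilon^3)$.*

A monotone plain learner thus attains the optimal rate exactly when $\xi=\widetilde O(\epsilon^{5/4})$. At $\xi=\widetilde\Theta(\epsilon)$, no monotone step-size rule beats the constant step $1/L$ by more than logarithmic factors.

When the second term dominates, its lower bound holds in a stronger form. The errors can be i.i.d. with mean zero, and the step sizes can be chosen with full knowledge of $J$ and of all future errors.

Two facts explain the formula. A step $\alpha$ gains about $\alpha\epsilon^2$, while its error can lose $L\alpha^2\xi^2$. Safety therefore limits $\alpha$ to about $\Gamma^2/L$. Moreover, a stable sequence of steps bounded by $\Gamma^2/L$ has average $O(\Gamma/L)$. The main difficulty is to attain this average without losing safety at any intermediate step.

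The obstruction disappears if the learner may also move along its past displacements.

**Theorem 3** *There is a learner of cost $\widetilde O(T^\star)$ whose updates all satisfy*

$$J(\boldsymbol\theta^{t+1})-J(\boldsymbol\theta^t)\ge\frac{\epsilon}{100}\,\|\boldsymbol\theta^{t+1}-\boldsymbol\theta^t\|.$$

*Hence the smallest cost of a monotone learner is $\widetilde\Theta(T^\star)$.*

## 4. Fine Tuning

We now return to plain learners and require only that

$$J(\boldsymbol\theta^t)\ge J(\boldsymbol\theta^0)\quad\text{for all }t. \tag{4}$$

The learner starts with no slack and never observes $J$.

**Theorem 4** *The smallest cost of a plain learner that guarantees (4) is $\widetilde\Theta(T^\star)$.*

At $\xi=\widetilde\Theta(\epsilon)$, Theorems 2 and 4 separate the two requirements by a factor $\widetilde\Theta(\epsilon^{-1/4})$. This proves the advantage of the exploration budget for gradient steps.

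The proof also shows how to use a budget $B$. Papini et al. (2018) take the largest safe step at every update, which for large $B$ is of order $\sqrt{B/L}/\|\nabla J\|$. We use the similar quantity $\sqrt{B/L}/\xi$ as a ceiling. Only a few steps come near it, and the others damp the errors that those few amplify.

## 5. Algorithms

In this section and in Appendix A we write $x=\boldsymbol\theta$ and minimize $f=-J/L$. We divide $\epsilon,\xi,\rho,\Delta,b$ by $L$, so that $L=1$. The estimate of $g=\nabla f(x)$ is written $\hat g$. Set

$$K=\lceil\log_4(\rho\epsilon)^{-1/2}\rceil,\qquad R=36K,\qquad m=\lceil\log_2(4RK)\rceil,$$

$$V=8\cdot16^{m+2},\qquad \Lambda=1+\log(R4^K),\qquad W=2V\Lambda.$$

Then $W=\Theta(K^9)$ and $W\ge10^5R^4$. We take $\epsilon$ small enough that $16W^3\rho\epsilon\le1$, which implies $W\le4^K$.

Both algorithms repeat *rounds*. They halt as soon as an estimate satisfies $\|\hat g\|\le\epsilon/2$, at which point $\|g\|\le\epsilon$.

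### 5.1 Damped Chebyshev Steps

A *word* is a finite sequence of step sizes, and products of words denote concatenation. For $z\in(0,1]$, let $z^\pm=(1\pm\sqrt{1-z})/2$ and

$$C_0(z)=(1/z),\qquad C_{j+1}(z)=C_j(z^-)\,C_j(z^+).$$

This is the recursive ordering of Chebyshev steps due to Lebedev and Finogenov. Let

$$E_j=C_0(1)^R\,C_1(1)^R\cdots C_{j-1}(1)^R.$$

Our schedule follows every step with a smaller copy of the whole schedule. For $j\le0$, the word $D_j$ is empty. For $1\le j\le K$, it is obtained from $E_j$ by replacing each entry $h$ with

$$h,\ 1,\ D_{\iota(h)},\qquad\text{where }\iota(h)=\lfloor\log_4h\rfloor-m.$$

The entries of $E_j$ are at most $4^{j-1}$, so this recursion terminates.

**Algorithm 1** (one round with tolerance $b$)

1. Let $U=4^k$ be the largest power of four with
$$U\le\min\left\{(W^3\rho\epsilon)^{-1/2},\ \max\left\{\frac{\epsilon^2}{W^3\xi^2},\ \frac{\sqrt{b/W^3}}{\xi}\right\}\right\}.$$
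2. Set $r=\epsilon U/64$, $\bar Z=\epsilon^2U+W^3\xi^2U^2$ and $Z=0$.
3. For $j=k,k-1,\dots,1$, perform a *sweep*. Let $\bar x$ be the current point, and for each entry $h$ of $D_j$:
   - Take the largest $\alpha\le h$ with $\|x-\alpha\hat g-\bar x\|\le r$ and $Z+\alpha\|\hat g\|^2\le\bar Z$.
   - Set $Z\leftarrow Z+\alpha\|\hat g\|^2$ and $x\leftarrow x-\alpha\hat g$.
   - If $Z=\bar Z$, end the round. Otherwise, if $\|x-\bar x\|=r$, end the sweep.

Our assumptions ensure $1\le k\le K$. The first sweep makes the progress. Each later sweep removes the error left by the one before it.

### 5.2 Verified Extrapolation

The second algorithm repeats a recent displacement after checking that the curvature along it is small. It uses the following recursive procedures.

- $\mathsf{Run}_0$ sets $x\leftarrow x-\hat g$.
- $\mathsf{Ext}_j$ calls $\mathsf{Run}_j$, which moves from $x$ to $x'=x+d$. With the estimates $\hat g,\hat g'$ at these two points, it tests whether
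$$\langle\hat g'-\hat g,\,d\rangle\le-\frac1{2K}\langle\hat g+\hat g',\,d\rangle. \tag{5}$$
If the test passes, it moves to $x'+d$.
- $\mathsf{Run}_{j+1}$ calls $\mathsf{Ext}_j$ twice. If $j\ge m$, it then calls $\mathsf{Run}_0,\mathsf{Run}_1,\dots,\mathsf{Run}_{j-m}$.

**Algorithm 2** (one round)

1. Let $U=4^k$ be the largest power of four with $U\le(W^3\rho\epsilon)^{-1/2}$, and let $r=\epsilon U/64$.
2. Start an *attempt*: record $G=\|\hat g\|$ and call $\mathsf{Run}_k$.
3. If a test fails, or an estimate has norm below $G/2$, start a new attempt from the current point.
4. End the round when $\mathsf{Run}_k$ completes, or when a move reaches distance $r$ from the start of the round. Such a move is cut at that distance.

## 6. Gaussian Policies

Consider bounded rewards and Gaussian policies with

$$\mu_{\boldsymbol\theta}(s)=\boldsymbol v^\top\boldsymbol\phi(s),\qquad \sigma_{\boldsymbol\theta}=\sigma_0+e^w,\qquad \boldsymbol\theta=[\boldsymbol v\,|\,w], \tag{6}$$

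where $\|\boldsymbol\phi\|_2$ is bounded and $\sigma_0>0$. The mean and the variance are learned together.

**Corollary 5** *The policies (6) satisfy (1). With the estimator of Appendix B, the following holds with probability at least $1-\delta$. Algorithm 2 improves performance at every update, and it halts at an $\epsilon$-stationary policy after $\widetilde O(\epsilon^{-7/4})$ updates and $\widetilde O(\epsilon^{-3})$ trajectories.*

Here $\widetilde O$ also hides powers of $\log(1/\delta)$, and constants that depend on $H$, $\sigma_0$ and the bounds on rewards and features. The trajectory count matches the rate of variance-reduced PG without a safety requirement (Shen et al., 2019).

## 7. Conclusions

For gradient steps, the price of safety is governed by the single quantity $\Gamma$. It can be removed by more accurate gradients, by an exploration budget, or by leaving the gradient direction.

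The results are asymptotic, and the logarithmic factors are too large for direct use. They concern stationary points. The lower bounds apply to the error model (2), so they do not cover learners that reuse trajectories to evaluate undeployed policies. We have not analyzed the greedy coordinate updates used by Papini et al. (2018). Extending the bounds to those updates and finding practical constants are natural next steps.

## Appendix A. Proofs

For a word $I$, let $P_I(\lambda)=\prod_{h\in I}(1-h\lambda)$. An *infix* is a run of consecutive entries. Unless stated otherwise, $\lambda\in[0,1]$.

### A.1 The schedule

We first need bounds on the undamped words. Related prefix and infix bounds appear in Lebedev and Finogenov (1971) and Agarwal et al. (2021).

**Lemma 6** *For $1\le j\le K$:*

*(a) $0\le P_{E_j}\le(1+4^{j-1}\lambda)^{-R}$.*

*(b) Every prefix and every suffix of $E_j$ has $|P|\le1$. Every nonempty infix $I$ has $|P_I|\le\max\{1,4\lambda\max I\}$.*

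*(c) The prefix preceding an entry $h$ with $h\lambda>1$ has $|P|\le4^{-5K}$.*

**Proof** Let $u_0=\lambda$ and $u_{i+1}=4u_i(1-u_i)\in[0,1]$. Since $z^++z^-=1$ and $z^+z^-=z/4$, induction gives $P_{C_i(z)}=1-u_i/z$. The word $C_i(z)$ has sum $\Sigma=4^i/z$, and its halves have sums $z^+\Sigma$ and $z^-\Sigma$. Since $z^-\le z/2$, its first entry is at least $\Sigma\prod_{l\ge1}(1-2^{-l})\ge\Sigma/4$.

We claim that every prefix of $C_i(z)$ satisfies

$$|P|\le\max\{1,\lambda\Sigma\}. \tag{7}$$

This is clear for $i=0$, and follows by induction for prefixes of the left half. The whole left half is bounded both by $\max\{1,\lambda\Sigma\}$ and by $1/z^-$. A prefix of the right half is bounded by $\max\{1,\lambda z^-\Sigma\}$. Use the first bound on the left half if $\lambda z^-\Sigma\le1$, and the second otherwise.

Let $Q_i=\prod_{l<i}(1-u_l)$, so that $u_i=4^i\lambda Q_i$ and $P_{E_i}=Q_i^R$. Then

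$$Q_{i+1}\le\frac{Q_i}{1+4^i\lambda Q_i}\le\frac1{1+4^i\lambda},$$

which gives (a).

The prefix preceding an entry $h$ in a copy of $C_i(1)$ is bounded by $Q_i^R\max\{1,4^i\lambda\}\le Q_i^{R-1}\le1$. If $h\lambda>1$, then $4^i\lambda>1$, so $i\ge1$ and $Q_i\le4/5$. Since $(4/5)^7<1/4$, this gives (c).

Finally, a block $C_i(z)$ with $z\ge1/2$ has $|P|\le1$, and by induction every suffix of $E_j$ is a concatenation of such blocks. An infix $I$ consists of such blocks followed by a nonempty prefix of one more. That last block has $\Sigma\le4\max I$, so (7) completes (b). ■

Each $D_j$ is a prefix of $D_K=(h_0,h_1,\dots)$. All entries are at least $1$, and $h_0=1$. Write

$$S_{s:t}=\sum_{s\le u<t}h_u,\qquad P_{s:t}=\prod_{s\le u<t}(1-h_u\lambda).$$

For $s<t-1$ we have $h_s/S_{s:t}\le\log(S_{s:t}/S_{s+1:t})$, so

$$\sum_{s<t}h_s/S_{s:t}\le\Lambda. \tag{8}$$

The next lemma is the key property of the schedule. Whenever a step is about to overshoot along an eigendirection, all earlier errors in that direction have been damped.

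**Lemma 7** *(i) The word $D_j$ has at most $4R2^j$ entries. Its sum lies in $[R4^{j-1},R4^j]$, and its largest entry lies in $[4^{j-2},4^{j-1}]$.*

*(ii) If $h_t\lambda>1$, then*

$$|P_{0:t}|\le4^{-5K},\qquad |P_{s+1:t}|\le\frac{V}{1+\lambda S_{s:t}}\quad\text{for }0\le s<t.$$

*(iii) For every $t$, $\sum_{s<t}h_s\max_\lambda|P_{s+1:t}|\le WS_{0:t}$. This remains true if the last step $h_{t-1}$ is shortened.*

**Proof** Call the inserted unit steps *fillers* and the other entries *nodes*. The nodes form a tree listed in preorder. The children of a node $h$ form the word $E_{\iota(h)}$, and the children of a virtual root form $E_K$. Each subtree, with its fillers, occupies an interval of indices.

*(i)* If $\lambda=\sin^2\vartheta$, then $1-u_i=\cos^2(2^i\vartheta)$. For $i\ge1$, the entries of $C_i(1)$ are therefore $\sin^{-2}((2l-1)\pi/2^{i+1})$ for $1\le l\le2^{i-1}$, each twice. Their square roots are at most $2^i/(2l-1)$. Hence $\sum_{h\in E_j}\sqrt h\le2RK2^j$.

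By induction, $D_j$ has at most $2R2^j$ nodes, because

$$R2^j+\sum_{h\in E_j}2R2^{-m}\sqrt h\le2R2^j.$$

The word $E_j$ has sum $R(4^j-1)/3$. By induction the nodes of $D_j$ sum to at most $R4^j/2$, since the descendants of $h$ contribute at most $R4^{-m}h/2\le h/2$. Fillers at most double the length and the sum. The largest entry belongs to $C_{j-1}(1)$, whose sum is $4^{j-1}$ and whose first entry is at least $4^{j-2}$.

*(ii)* The entry $t$ is a node. Group the nodes before $t$ by parent. Each group is a prefix of some $E_i$, and Lemma 6(c) applies to the earlier siblings of $t$. Filler factors lie in $[0,1]$. This proves the first bound.

For the second, group the nodes strictly between $s$ and $t$ by their parent $v$. The group is a prefix if $v\ge s$. It is a suffix if $v$ has no child at or after $t$. The remaining parents have subtrees containing $[s,t]$, so they are nested, and only the innermost can have a child in $(s,t)$. Thus all groups except at most one have $|P|\le1$.

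Suppose that the parent of $t$ lies in $[s,t)$. Then Lemma 6(c) applies to its group, and the exceptional group contributes at most $4^K$. So

$$|P_{s+1:t}|\le4^{-4K}\le\frac1{1+R4^K},$$

which suffices.

Otherwise, no node in $[s,t)$ is an ancestor of $t$. Each such node $h$ then has its filler and all its children inside $(s,t)$. With $\chi=4^{m+2}$, their joint factor is at most $(1+\lambda h/\chi)^{-2}$. Indeed, if $\iota(h)\ge1$, this follows from Lemma 6(a). If not, then $h<\chi/4$ and the filler suffices.

Let $\Sigma$ be the sum of the nodes in $[s,t)$. Then

$$|P_{s+1:t}|\le\frac{1+4\lambda\Sigma}{(1+\lambda\Sigma/\chi)^2}\le\frac{4\chi^2}{1+\lambda\Sigma}.$$

The claim follows from $S_{s:t}\le1+2\Sigma$ and $V=8\chi^2$.

*(iii)* Fix $s$ and $\lambda$. If no $u\in(s,t)$ has $h_u\lambda>1$, then $|P_{s+1:t}|\le1$. Otherwise, apply (ii) at the last such $u$ to get $|P_{s+1:t}|\le Vh_u/S_{s:u}$. Hence

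$$\max_\lambda|P_{s+1:t}|\le1+V\sum_{s<u<t}h_u/S_{s:u}.$$

Multiply by $h_s$, sum over $s$ and use (8). The result is at most $(1+V\Lambda)S_{0:t}$. The argument is unchanged if the last step is shortened. ■

### A.2 One round of Algorithm 1

Let $q$ be the second-order Taylor polynomial of $f$ at the start of a round, and let $A$ be its Hessian. Superscripts $+$ and $-$ denote components in the nonnegative and negative eigenspaces of $A$.

The round stays within distance $Kr$ of its start. Since $\rho\epsilon U^2\le W^{-3}$, on that ball we have

$$\|\nabla^2f-A\|\le\frac1{W^2U},\qquad \|\nabla f-\nabla q\|\le\frac\epsilon{W^2},\qquad |f-q|\le\frac{\epsilon^2U}{W^2}. \tag{9}$$

In particular, $\|\hat g-\nabla q\|\le\eta:=2\epsilon/W^2$. These bounds also hold for Algorithm 2.

**Lemma 8** *A round of Algorithm 1 has at most $8R\sqrt U$ updates, and:*

*(a) if $W^3\xi^2U\le\epsilon^2$, every update decreases $f$;*

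*(b) over any stretch of the round, $f$ increases by at most $W^3\xi^2U^2/3$;*

*(c) unless the algorithm halts, the round decreases $f$ by at least $\epsilon^2U/W$.*

**Proof** The number of updates follows from Lemma 7(i), which also shows that the steps of a round sum to at most $2RU$.

*Single updates.* Index the updates of a sweep from $0$, and let $e_t=\hat g_t-g_t$. Averaging the Hessian along a step gives

$$g_{t+1}=(I-\alpha_tA)g_t-\alpha_tAe_t-\alpha_tM_t\hat g_t,\qquad \|M_t\|\le\frac1{W^2U}. \tag{10}$$

In an eigenbasis of $A$, define the seminorm $|v|_t^2=\sum_{\lambda_i>1/h_t}\lambda_iv_i^2\le\|v\|^2$. It vanishes for $t=0$. For $t\ge1$, all earlier steps of the sweep were taken in full, so $\|\hat g_0\|^2\le\sum_{s<t}h_s\|\hat g_s\|^2\le\bar Z$.

For $\lambda>1/h_t$, Lemma 7(ii) gives

$$\lambda^{3/2}|P_{s+1:t}|\le V/S_{s:t},\qquad \lambda^{1/2}|P_{s+1:t}|\le V/\sqrt{S_{s:t}}.$$

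Unroll (10), then apply (8) and the Cauchy–Schwarz inequality:

$$|\hat g_t|_t\le\xi+4^{-5K}\big(\sqrt{\bar Z}+\xi\big)+V\Lambda\xi+\frac{V\sqrt{\Lambda\bar Z}}{W^2U}\le W\xi+\frac{\sqrt{\bar Z}}{WU}.$$

We also have $\hat g_t^\top A\hat g_t\le\|\hat g_t\|^2/h_t+|\hat g_t|_t^2$, together with $\alpha_t\le h_t\le U$ and $\|\hat g_t\|>\epsilon/2$. Taylor's theorem now yields

$$
\begin{aligned}
f(x_{t+1})-f(x_t)&\le-\alpha_t\|\hat g_t\|^2\left(\frac12-\frac{5}{2W^2}\right)+\alpha_tU\left(W^2\xi^2+\frac{\bar Z}{W^2U^2}\right)\\
&\le-\frac{\alpha_t}3\|\hat g_t\|^2+2W^2\xi^2U\alpha_t.
\end{aligned}\tag{11}
$$

This proves (a). Over the round, the last terms of (11) sum to at most $4RW^2\xi^2U^2\le W^3\xi^2U^2/3$, which proves (b). If the round ends with $Z=\bar Z$, summing (11) shows a decrease of at least $\epsilon^2U/3$.

It remains to prove (c) when all $k$ sweeps are performed with $Z<\bar Z$.

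*Single sweeps.* Let sweep $j$ have total step $s=s_j$, displacement $d_j$ and polynomial $P$. Write $d_j^+=p_j+n_j$, where $p_j$ is the $+$ component of the displacement that the same step sizes would produce with the exact gradients of $q$. By Lemma 7(iii),

$$\|n_j\|\le Ws_j\eta\le r/16. \tag{12}$$

Let $y_j$ be the endpoint of the sweep minus $n_j$. Let $y_{k+1}$ be the start of the round, with $n_{k+1}=0$.

Define $\beta(\lambda)=\lambda P/(1-P)$, with $\beta(0)=1/s$. Then $\nabla q(y_j)^+=-\beta(A)p_j$. We claim that

$$|\beta|\le\frac1s,\qquad \beta+\frac\lambda2\ge\frac1{4s}. \tag{13}$$

For $\lambda>0$, note that $\beta+\lambda/2=\lambda(1+P)/(2(1-P))$. If no step exceeds $1/\lambda$, then $\max\{0,1-\lambda s\}\le P\le1/(1+\lambda s)$, and (13) follows. Otherwise $\lambda s>1$. Lemma 7(ii) at the last such step then gives $|P|\le4^{-4K}\le\min\{1/3,1/(1+s)\}$, and (13) follows again.

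Put $a=(y_j-y_{j+1})^+=p_j+n_{j+1}$. From $y_{j+1}$ to $y_j$, the $+$ part of $q$ changes by

$$-a^\top\big(\beta(A)+A/2\big)a+a^\top\beta(A)n_{j+1}\le-\frac{\|a\|^2}{8s}+\frac{2\|n_{j+1}\|^2}s.$$

The $-$ part of $q$ is concave. A step of size $\alpha$ and displacement $v$ therefore changes it by at most $-\|v^-\|^2/(2\alpha)+\alpha\eta^2/2$. Sum over the sweep, apply Cauchy–Schwarz and add the two parts:

$$q(y_j)-q(y_{j+1})\le-\frac{\|y_j-y_{j+1}\|^2}{8s_j}+\frac{2\|n_{j+1}\|^2}{s_j}+\frac{s_j\eta^2}2. \tag{14}$$

*The whole round.* If sweep $j$ ends at distance $r$, then (12) gives $\|y_j-y_{j+1}\|\ge7r/8$, and (14) is at most $-r^2/(12s_j)$.

The first sweep must end in this way. Otherwise its largest step would be taken in full, and would move by more than $(U/16)(\epsilon/2)=2r$. This sweep therefore contributes at most

$$-\frac{r^2}{12RU}\le-\frac{2\epsilon^2U}W.$$

Any sweep that does not reach distance $r$ has $s_j\ge R4^{j-1}$. For it, (14) is at most $129W^2R4^j\eta^2$. Together these sweeps contribute at most $172R\epsilon^2U/W^2$.

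The round ends at $y_1+n_1$. Since $\|p_1\|\le2r$, (12) and (13) give

$$q(y_1+n_1)-q(y_1)\le\frac{2r}{s_1}\|n_1\|+\frac{\|n_1\|^2}2\le\frac{\epsilon^2U}{16W}+\frac{32R^2\epsilon^2}{W^2}.$$

These positive terms and the error $|f-q|$ from (9) sum to less than $\epsilon^2U/W$. This proves (c). ■

### A.3 Proof of Theorem 2

*Upper bound.* Repeat Algorithm 1 with tolerance $b$. The choice of $U$ ensures that $W^3\xi^2U\le\epsilon^2$ or $W^3\xi^2U^2\le b$. The learner is therefore $b$-safe by Lemma 8(a) or (b). By Lemma 8(c), its cost is at most

$$8R\sqrt U\left(1+\frac{W\Delta}{\epsilon^2U}\right)=\widetilde O\left(\frac\Delta{\epsilon^2}\Big((\rho\epsilon)^{1/4}+\frac1\Gamma\Big)\right).$$

*Lower bound.* By Zhou's theorem, it suffices to prove the bound $\Omega(\Delta/(\epsilon^2\Gamma))$ when $\Gamma\le(\rho\epsilon)^{-1/4}$. Note that $\Gamma\ge1$. Set

$$\bar h=16\Gamma^2,\qquad n=\left\lfloor\frac\Delta{600\epsilon^2\Gamma}\right\rfloor.$$

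For small $\epsilon$ we have $\Gamma\log(2n+2)\le n$.

Let $\lambda_0,\dots,\lambda_n$ be the extremal points of the Chebyshev polynomial $T_n$, mapped affinely to $[2/\bar h,1]$. For $u\in\mathbb R$, $y\in\mathbb R^{n+1}$ and $z\in\mathbb R^{100n^2}$, define

$$f(u,y,z)=-\frac\Delta2\sin\frac{4\epsilon u}\Delta+\frac12\sum_{i=0}^n\lambda_iy_i^2+\frac12\|z\|^2.$$

Start from $u=0$, $z=0$ and $\lambda_iy_i^2=\Delta/(n+1)$. For small $\epsilon$, (1) holds.

This is a policy optimization problem. Gaussian smoothing only rescales a sine and adds a constant to a quadratic. So, up to a constant, $-f$ is the performance of the policy $\mathcal N(\boldsymbol\theta,I)$ in a one-step task with a reward of the same form.

Let each gradient error be $\xi$ times a uniformly random signed coordinate vector in the $z$ block. These errors are i.i.d. with mean zero. With probability above $0.99$, the first $n$ of them use distinct coordinates. Fix such an outcome. Each error is then orthogonal to the current $z$. Consider any $t\le n$ nonnegative steps, each of which increases $f$ by at most $b$.

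*No step exceeds $\bar h$.* Suppose that $\alpha>\bar h$. Then $|1-\alpha\lambda_i|\ge1$, so no $y$ term decreases. The $z$ term increases by at least $\alpha^2\xi^2/2$. The sine term decreases by at most $4\epsilon^2\alpha$. Thus $f$ increases by at least $\alpha^2\xi^2/4>b$, a contradiction.

*The sum of the steps is small.* Let $P(\lambda)=\prod_{s<t}(1-\alpha_s\lambda)$, so that $y_i$ has been multiplied by $P(\lambda_i)$. Since $f$ has increased by at most $nb\le n\Delta$, we have $\lambda_iy_i^2/2\le(n+1)\Delta$. Hence $|P(\lambda_i)|\le2n+2$ for all $i$.

Outside the interval of nodes, the Lagrange basis polynomials alternate in sign, as do the values of $T_n$ at the nodes. Interpolation at $-1/\bar h$ therefore gives the classical bound

$$P(-1/\bar h)\le(2n+2)\,T_n(1+7/\bar h)\le(2n+2)\,e^{n/\Gamma}\le e^{2n/\Gamma},$$

where we used $\operatorname{arccosh}(1+v)\le\sqrt{2v}$. On the other hand, $\alpha_s\le\bar h$ implies

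$$P(-1/\bar h)=\prod_s(1+\alpha_s/\bar h)\ge\exp\Big(\sum_s\frac{\alpha_s}{2\bar h}\Big).$$

It follows that $\sum_s\alpha_s\le64\Gamma n<\Delta/(8\epsilon^2)$.

Consequently $|u|\le2\epsilon\sum_s\alpha_s<\Delta/(4\epsilon)$, and $\|\nabla f\|\ge2\epsilon\cos1>\epsilon$. No $\epsilon$-stationary point is reached within $n$ updates. ■

### A.4 Proof of Theorem 3

Consider a round of Algorithm 2, with $q$, $A$ and $\eta$ as in Section A.2. In this proof $g$ denotes $\nabla q$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $K$ is large because $\epsilon$ is small.

*Every move improves.* Let $\kappa=1-2/K$, so that $\kappa^K\ge1/16$. We prove two claims by induction on $j$:

- Every move inside $\mathsf{Run}_j$, even if cut, lowers $q$ by at least $\kappa^j\epsilon/6$ per unit length.
- A completed $\mathsf{Run}_j$ lowers $q$ by at least $(4\kappa)^jG^2/12$.

For $j=0$, a step $\alpha\le1$ lowers $q$ by at least $\alpha\|\hat g\|^2/3$, and $\|\hat g\|\ge\max\{\epsilon,G\}/2$. Both claims follow.

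Now consider the test in $\mathsf{Ext}_j$. Put $\gamma=q(x)-q(x')$ and $c=d^\top Ad$. With the gradients of $q$ in place of the estimates, (5) would read $c\le\gamma/K$. The estimates perturb this comparison by at most $3\eta\|d\|$. By induction, $\gamma\ge\epsilon\|d\|/96\ge6K\eta\|d\|$. Therefore

$$\text{a passed test implies }c\le\frac{3\gamma}{2K},\qquad\text{a failed test implies }c\ge\frac\gamma{2K}\ge\frac{4^jG^2}{384K}. \tag{15}$$

After a passed test, for $s\in[0,1]$,

$$q(x'+sd)-q(x')=-s\gamma+(s+s^2)c/2\le-s\kappa\gamma.$$

This gives the first claim for $j+1$. A completed $\mathsf{Ext}_j$ gains at least $2\kappa\gamma$, which gives the second.

By (9), every move lowers $f$ by at least $\epsilon/100$ per unit length, and by at least half of its decrease of $q$. This proves the inequality in the theorem. It also shows that a round which does not halt gains $\Omega(\epsilon^2U)$, whichever way it ends. It remains to bound the length of a round.

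*Errors stay small.* On the nonnegative eigenspace, $\mathsf{Run}_j$ without errors multiplies the gradient by $P_j(A)$, where

$$P_0=1-\lambda,\qquad P_{j+1}=(2P_j-1)^2\prod_{0\le l\le j-m}P_l\in[0,1].$$

Let $s_0=1$ and $s_{j+1}=4s_j+\sum_{l\le j-m}s_l$. Then $s_{j+1}\le4(1+4^{-m})s_j$, so $s_j\le2\cdot4^j$. By induction, $\psi_j=(1-P_j)/\lambda$ lies in $[0,s_j]$.

A completed $\mathsf{Run}_j$ that starts with gradient $g$ has displacement

$$d^+=-\psi_j(A)g^++n,\qquad \|n\|\le s_j\eta. \tag{16}$$

Indeed, extrapolation doubles the error. Composing two calls gives the error $P(A)n_1+n_2$, where $P$ is the polynomial of the second call and $|P|\le1$.

The error $An$ in the gradient is much smaller. Since $1-P_{j+1}\ge4P_j(1-P_j)$, we have $4^i\lambda\prod_{l<i}P_l\le1-P_i\le1$. This implies $\lambda P_j\le4^{m-j}$ for all $j$.

Let $\nu_j$ be the largest possible value of $\|An\|/\eta$ in (16). For $j\le m$, we have $\nu_j\le2\cdot4^m$. For $j\ge m$, the last call in $\mathsf{Run}_{j+1}$ is $\mathsf{Run}_{j-m}$, so

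$$\nu_{j+1}\le\nu_{j-m}+4^{2m-j}s_{j+1}\le\nu_{j-m}+8\cdot16^m.$$

Hence $\nu_j\le8(K+1)16^m\le W$.

Between moves, the history of an attempt is a concatenation of $O(K^2)$ completed calls. Each call raises $\|g^+\|$ by at most $2W\eta$. During an attempt, $\|g^+\|$ therefore exceeds its initial value by at most $O(K^2\epsilon/W)$. In particular, $\|g^+\|\le2G$.

*Few tests fail.* Suppose that the test after a call to $\mathsf{Run}_j$ fails. By (16) and the bound $\lambda\psi_j^2\le s_j(1-P_j^2)$,

$$c\le(d^+)^\top Ad^+\le2s_j\big(\|g^+\|^2-\|P_j(A)g^+\|^2\big)+2s_jW\eta^2.$$

By (15), the difference of squares is $\Omega(G^2/K)$. The attempt as a whole therefore lowers $\|g^+\|$ by $\Omega(G/K)$.

Let $\Phi=\|g^+\|+\epsilon$. At the start of an attempt, $\epsilon\le\Phi\le4G$. An attempt that ends with a failed test multiplies $\Phi$ by at most $1-\Omega(1/K)$. One that ends because the estimate has halved multiplies $\Phi$ by at most $1+O(K^2/W)$.

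Every attempt except the last has $\epsilon/2<G<2r$, since its first move has length $G$ and stays inside the ball. As $r\le\epsilon4^K$, there are $O(K)$ consecutive halvings between failed tests. Since $W=\Theta(K^9)$, a round contains $O(K^2)$ failed tests and $O(K^3)$ attempts.

Finally, the number $l_j$ of moves in $\mathsf{Run}_j$ satisfies $l_{j+1}=2(l_j+1)+\sum_{i\le j-m}l_i$. Thus $l_{j+1}+2\le2(1+2^{-m})(l_j+2)$, and $l_k=O(\sqrt U)$. The total cost is

$$O\big(K^3\sqrt U\big)\left(1+O\Big(\frac\Delta{\epsilon^2U}\Big)\right)=\widetilde O(T^\star).$$

The matching lower bound is Zhou's theorem. ■

### A.5 Proof of Theorem 4

Start with $B=0$. Run each round of Algorithm 1 with tolerance $b=B$, and then add $\epsilon^2U/W$ to $B$.

By Lemma 8(c), every round starts with $f\le f(x^0)-B$. By Lemma 8(a) or (b), $f$ rises by at most $B$ during the round. This proves (4).

The value of $U$ never decreases. Let $U^\star$ be the largest power of four not exceeding $(W^3\rho\epsilon)^{-1/2}$. A round uses $U<U^\star$ only if $B<16W^3\xi^2U^2$. The number of rounds with this value of $U$ is therefore at most

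$$1+16W^4\xi^2U/\epsilon^2\le1+16U.$$

All rounds below $U^\star$ together take $O(R(U^\star)^{3/2})=\widetilde O((\rho\epsilon)^{-3/4})$ updates, which is of lower order. The rounds at $U^\star$ take $\widetilde O(T^\star)$ updates, as in Section A.3. The lower bound is again Zhou's theorem. ■

## Appendix B. Gradient Estimation

We prove Corollary 5. Here $C$ denotes constants that depend only on $H$, $\sigma_0$ and the bounds on rewards and features.

### B.1 Smoothness

Let $\ell_{\boldsymbol\theta}(\tau)=\sum_h\log\pi_{\boldsymbol\theta}(a_h|s_h)$ and $z_h=(a_h-\mu_{\boldsymbol\theta}(s_h))/\sigma_{\boldsymbol\theta}$. Under $p_{\boldsymbol\theta}$, the vector $z\in\mathbb R^H$ is standard normal.

Up to a constant, $\ell_{\boldsymbol\theta}=-H\log\sigma_{\boldsymbol\theta}-\|z\|^2/2$. The first three derivatives of $\log\sigma_{\boldsymbol\theta}$ are bounded, and $\sigma_{\boldsymbol\theta}\ge\sigma_0$. The first three derivatives of $\ell_{\boldsymbol\theta}$ therefore have norm at most $C(1+\|z\|^2)$. Moving $\boldsymbol\theta$ by at most $1$ changes $1+\|z\|$ by at most a factor $C$.

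Differentiating $J=\int\mathcal R\,p_{\boldsymbol\theta}$ now shows that $\nabla^2J$ and $\nabla^3J$ are bounded. Since $J$ is bounded, (1) holds.

### B.2 The estimator

We use a recursive estimator in the style of Fang et al. (2018), with the mixture weights of Veach and Guibas (1995). Set

$$\xi=\epsilon/W^2,\qquad N=\big\lceil C\xi^{-2}\log^6(1/(\epsilon\delta))\big\rceil.$$

A *refresh* averages $\mathcal R\nabla\ell_{\boldsymbol\theta}$ over $N$ trajectories of the current policy. We refresh at the start, and whenever the path length since the last refresh exceeds $1$.

Consider an update $\boldsymbol\theta\to\boldsymbol\theta'$ of length $l$. For small $\epsilon$ we have $l\le2r\le1$. Draw $N_l=\lceil Nl\rceil$ trajectories before the update and $N_l$ after it, so that no additional policy is deployed. Define

$$Y=\mathcal R\,\frac{\nabla p_{\boldsymbol\theta'}-\nabla p_{\boldsymbol\theta}}{p_{\boldsymbol\theta}+p_{\boldsymbol\theta'}}
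=\mathcal R\left[\frac{p_{\boldsymbol\theta'}}{p_{\boldsymbol\theta}+p_{\boldsymbol\theta'}}\big(\nabla\ell_{\boldsymbol\theta'}-\nabla\ell_{\boldsymbol\theta}\big)+\tanh\Big(\frac{\ell_{\boldsymbol\theta'}-\ell_{\boldsymbol\theta}}2\Big)\nabla\ell_{\boldsymbol\theta}\right].$$

The transition probabilities cancel, so $Y$ is computable. Moreover,

$$\mathbb E_{\boldsymbol\theta}Y+\mathbb E_{\boldsymbol\theta'}Y=\nabla J(\boldsymbol\theta')-\nabla J(\boldsymbol\theta),\qquad \|Y\|\le Cl(1+\|z\|^4).$$

We add the two sample means of $Y$ to the current gradient estimate.

### B.3 Accuracy

Stop the process at the first estimate that violates (2). Until then, Theorem 3 bounds the number of updates by $\widetilde O(\epsilon^{-7/4})$ and the total path length by $100\Delta/\epsilon$. The number of trajectories is therefore at most a deterministic number

$$n=O(N/\epsilon)+\widetilde O(\epsilon^{-7/4})=\widetilde O(\epsilon^{-3}).$$

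Between two refreshes, the estimation error is a martingale $\sum_i\omega_iX_i$. Its weights are predictable. They equal $1/N$ for the refresh and $l/N_l$ for an update, so $\sum_i\omega_i^2\le C/N$. The $X_i$ are conditionally centered and have $L^p$ norm at most $Cp^2$ for all $p\ge2$.

For Hilbert-space martingales and $p\ge2$, the $L^p$ norm of the running maximum is at most $O(p)$ times that of the square function (Burkholder, 1991). Here the square function is at most $CN^{-1/2}\max_i\|X_i\|$. The largest error between two refreshes thus has $L^p$ norm at most $Cp^3n^{1/p}N^{-1/2}$.

Take $p=\lceil\log(n/\delta)\rceil$. By Markov's inequality and the choice of $N$, this error exceeds $\xi$ with probability at most $\delta/n$. There are at most $n$ refreshes, so (2) holds throughout with probability at least $1-\delta$. On that event, Theorem 3 gives the corollary. ■
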